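# On Proving the Exhaustivity of Simplicial Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplicial partitioning methods in optimisation often mix freely chosen subdivisions with occasional bisections of a longest edge. Dickinson proved that two such methods are exhaustive. In both, the free steps obey fixed nondegeneracy conditions, and the longest edge is bisected in every subsimplex that has it as an edge. In this article, we give a three-paragraph proof of his theorem in full. It needs no contraction estimate for bisections, no division into phases and no count of vertices. Its geometric input is that a point strictly between two distinct points of a Euclidean ball is interior to the ball. The proof therefore applies to every strictly convex norm, and we give a counter example for the maximum norm.

**Mathematics Subject Classification:** 65K99; 90C26
**Keywords:** Simplices; Partitioning; Exhaustivity; Strict Convexity

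## 1 Introduction

Many algorithms for global optimisation and for testing copositivity cut a simplex into ever more pieces, and their convergence proofs require these pieces to become small [1, 7]. Dickinson [2] showed that several plausible rules fail to ensure this, and gave two methods that succeed. Our subject is the proof that they do.

A *simplex* $[\mathbf v_1,\dots,\mathbf v_p]$ is the convex hull of $p\ge2$ affinely independent points of $\mathbb R^n$, called its *vertices*. An *edge* is a pair $\{\mathbf u,\mathbf v\}$ of distinct vertices, and its *length* is $\|\mathbf u-\mathbf v\|$. The norm is Euclidean unless stated otherwise.

A *partition* $\mathcal P$ of a simplex $\Delta$ is a finite set of simplices of the same dimension as $\Delta$, with union $\Delta$ and with disjoint relative interiors. These *subsimplices* need not meet face to face. The edges of $\mathcal P$ are the edges of its subsimplices, with a shared edge counted once. The *diameter* $\delta(\mathcal P)$ is the largest diameter of a subsimplex, which equals the length of a longest edge of $\mathcal P$. Subdividing cannot increase it. A sequence of partitions $\mathcal P_0,\mathcal P_1,\dots$ is *exhaustive* if $\delta(\mathcal P_i)\to0$.

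Subsection 1.1 describes the partitioning steps and Subsection 1.2 discusses earlier proofs. The theorem and its complete proof are in Section 2. Sections 3 and 4 look at how far the argument extends, and are not needed for the theorem.

### 1.1 Partitioning methods

We use the four algorithms of [2]. The parameters $\lambda\in(0,\frac12]$, $\rho\in(0,1)$ and $q\in\{1,2,\dots\}$ are fixed throughout a run. The first three algorithms each act on a partition $\mathcal P$.

**Algorithm 1** (Bisection in one subsimplex). Choose $S\in\mathcal P$, an edge $\{\mathbf u,\mathbf v\}$ of $S$ and $\alpha\in[\lambda,1-\lambda]$, and put $\mathbf w=\alpha\mathbf u+(1-\alpha)\mathbf v$. Replace $S$ by two simplices, one with $\mathbf w$ in place of $\mathbf u$ and one with $\mathbf w$ in place of $\mathbf v$.

**Algorithm 2** (Simultaneous bisection). Choose $\{\mathbf u,\mathbf v\}$ and $\mathbf w$ as in Algorithm 1, and make that replacement in every subsimplex having $\{\mathbf u,\mathbf v\}$ as an edge.

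**Algorithm 3** (Radial subdivision). Choose $S\in\mathcal P$ and $\mathbf w\in S$ with $0<\|\mathbf x-\mathbf w\|<\rho\,\delta(\mathcal P)$ for every vertex $\mathbf x$ of $S$. Replace $S$ by the simplices obtained by putting $\mathbf w$ in place of one vertex, omitting those of lower dimension.

**Algorithm 4** (Schedule). Start from $\mathcal P_0=\{\Delta\}$. For $i=0,1,2,\dots$, step $i$ turns $\mathcal P_i$ into $\mathcal P_{i+1}$. It is a *controlling bisection* if $q$ divides $i+1$, and a *free step* otherwise.

We say that step $i$ *creates* the edges of $\mathcal P_{i+1}$ that are not edges of $\mathcal P_i$, and *destroys* the edges of $\mathcal P_i$ that are not edges of $\mathcal P_{i+1}$. Two facts can be read off from the algorithms. Every created edge joins $\mathbf w$ to a vertex of a subsimplex being replaced, and Algorithm 2 destroys the edge that it bisects.

### 1.2 Earlier proofs of exhaustivity

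For schemes that bisect only longest edges, convergence of the diameters was proved by Kearfott [4] for midpoints, and by Horst [3] for more general bisection points. Tuy [7] treated mixtures of bisections and radial subdivisions along a nested sequence of simplices.

The only earlier proof we know of the theorem considered here is that of [2], and it has two parts. The geometric part uses the law of cosines to show that new edges have length at most a fixed fraction of the diameter (Lemmas 2.2 and 3.6 and Corollaries 3.7 and 3.8 there). The combinatorial part divides the run into phases according to the powers of this fraction, and inductively proves a doubly exponential bound on the number of vertices in each phase (Lemmas 3.9 and 3.5 there). A short recent argument of Korotov and Křížek [6, Proposition A.1] covers midpoint bisection without free steps. It combines a contraction factor with generations of edges to show that only finitely many edges exceed any given positive length. A contraction factor also underlies the related result in [5, Section 7].

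We keep from [2] the idea that controlling bisections use up a finite supply of long edges. We also pass to the limit $d$ of the diameters and note that late radial steps create only edges shorter than $d$, a device that we recall from Tuy's work on nested simplices [7, 8]. Our change is to look at a single limiting bisection, which makes both the contraction estimate and the induction over phases unnecessary. This gives no explicit bound on the number of steps. The bound in [2, Lemma 3.5] is an auxiliary result there, and is not part of the theorem.

## 2 A Short Proof of Convergence

The following are Methods 3.1 and 3.2 and Theorem 3.3 of [2].

**Method 2.1.** Fix $\eta\in(0,1]$ and run Algorithm 4, where

- each free step $i$ applies Algorithm 1 or 2 to an edge of length at least $\eta\,\delta(\mathcal P_i)$;
- each controlling bisection applies Algorithm 2 to a longest edge of the partition.

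**Method 2.2.** Run Algorithm 4, where

- each free step applies Algorithm 3;
- each controlling bisection applies Algorithm 2 to a longest edge of the partition.

**Theorem 2.3.** *Every sequence of partitions produced by Method 2.1 or Method 2.2 is exhaustive.*

For Method 2.2 we put $\eta=1$, so that in both methods an edge bisected at step $i$ has length at least $\eta\,\delta(\mathcal P_i)$. We shall use the *strict convexity* of the Euclidean norm:

**(SC)** *If $\mathbf u\neq\mathbf v$ lie in a closed ball and $0<\alpha<1$, then $\alpha\mathbf u+(1-\alpha)\mathbf v$ lies in its interior.*

This holds because the squared distance from this point to the centre is a quadratic in $\alpha$ with leading coefficient $\|\mathbf u-\mathbf v\|^2>0$.

*Proof of Theorem 2.3.* The diameters $\delta_i:=\delta(\mathcal P_i)$ are nonincreasing, so they have a limit $d$. Suppose that $d>0$, and call an edge *long* if its length is at least $d$. Each partition has finitely many edges, and each of the infinitely many controlling bisections destroys a long edge. Hence infinitely many steps create a long edge.

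Only finitely many of these steps are radial, since a radial step creates only edges shorter than $\rho\delta_i$, and $\rho\delta_i\to\rho d<d$. So, for infinitely many $i$, step $i$ bisects an edge $\{\mathbf u,\mathbf v\}$ at a point $\mathbf w=\alpha\mathbf u+(1-\alpha)\mathbf v$ and creates a long edge $\{\mathbf x,\mathbf w\}$. Here $\mathbf x,\mathbf u,\mathbf v$ are vertices of one subsimplex of $\mathcal P_i$, with $\mathbf x\in\{\mathbf u,\mathbf v\}$ allowed. Thus

$$
\|\mathbf x-\mathbf u\|\le\delta_i,\qquad \|\mathbf x-\mathbf v\|\le\delta_i,\qquad \|\mathbf u-\mathbf v\|\ge\eta d,\qquad \|\mathbf x-\mathbf w\|\ge d. \tag{1}
$$

The quadruples $(\mathbf x,\mathbf u,\mathbf v,\alpha)$ from these steps lie in the compact set $\Delta^3\times[\lambda,1-\lambda]$, so a subsequence converges. Its limit satisfies (1) with $d$ in place of $\delta_i$. In the limit, then, $\mathbf u$ and $\mathbf v$ are distinct points of the closed ball of radius $d$ about $\mathbf x$, while $\mathbf w$ lies strictly between them and is not interior to the ball. This contradicts (SC). $\square$

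## 3 Reconsidering the controlling bisections

The proof uses the controlling bisections only in its first paragraph, and uses that the norm is Euclidean only through (SC). It therefore gives the following.

**Corollary 3.1.** *Measure all lengths in a norm on $\mathbb R^n$ satisfying (SC), and fix $\lambda\in(0,\frac12]$, $\eta\in(0,1]$ and $\rho\in(0,1)$. Let $\mathcal P_0=\{\Delta\}$, and suppose that each step $i=0,1,2,\dots$ either applies Algorithm 3, or applies Algorithm 1 or 2 to an edge of length at least $\eta\,\delta(\mathcal P_i)$. Then:*

1. *The sequence is exhaustive if and only if no edge belongs to $\mathcal P_i$ for all large $i$.*
2. *The sequence is exhaustive if infinitely many steps apply Algorithm 2 to a longest edge of the partition, however these steps are spaced.*

*Proof.* An edge belonging to $\mathcal P_i$ for all large $i$ keeps the diameters away from zero. Conversely, suppose that $d=\lim_i\delta(\mathcal P_i)>0$. By the last two paragraphs of the proof above, only finitely many steps create a long edge. From some point on, the sets of long edges therefore form a decreasing chain of nonempty finite sets, and such a chain is eventually constant. Hence some edge belongs to $\mathcal P_i$ for all large $i$, and only finitely many steps destroy a longest edge. This proves both statements. $\square$

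The first statement accounts for Examples 2.3–2.5 of [2], in each of which an edge of the original simplex survives for ever.

## 4 The importance of strict convexity

One might hope to simplify the proof further by using the triangle inequality in place of (SC). The following example, modelled on [2, Example 2.4], shows that the theorem does not hold for all norms.

**Example 4.1.** We use the maximum norm on $\mathbb R^3$, and run Method 2.1 with $q=2$ and $\lambda=\eta=\frac12$ on $\Delta=[\mathbf t,\mathbf a,\mathbf b,\mathbf c_0]$, where

$$
\mathbf t=(0,0,1),\qquad \mathbf a=(0,0,0),\qquad \mathbf b=(1,0,0),\qquad \mathbf c_0=(0,1,0).
$$

All edges of $\Delta$ have length one, and every point of the base $B=[\mathbf a,\mathbf b,\mathbf c_0]$ is at distance one from $\mathbf t$. Suppose that $\mathcal P_{2k}$ contains a subsimplex $[\mathbf t,\mathbf a,\mathbf b,\mathbf c_k]$ with $\mathbf c_k\in B$, as it does for $k=0$.

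- *Free step.* By the triangle inequality, one of $\{\mathbf a,\mathbf c_k\}$ and $\{\mathbf b,\mathbf c_k\}$ has length at least $\frac12$. Bisect it in this subsimplex at its midpoint $\mathbf c_{k+1}\in B$, using Algorithm 1. One of the new subsimplices is $[\mathbf t,\mathbf a,\mathbf b,\mathbf c_{k+1}]$, and the other has $\{\mathbf t,\mathbf c_k\}$ as an edge.
- *Controlling bisection.* The edge $\{\mathbf t,\mathbf c_k\}$ has length one, so it is a longest edge. Bisect it using Algorithm 2. This leaves $[\mathbf t,\mathbf a,\mathbf b,\mathbf c_{k+1}]$ intact, as $\mathbf c_k$ is not one of its vertices.

By induction, $\{\mathbf a,\mathbf b\}$ is an edge of every partition, and so $\delta(\mathcal P_i)=1$ for all $i$.

## 5 Conclusion

If either of Dickinson's methods failed to be exhaustive, it would have to keep creating long edges, and a limit of the bisections doing so would contradict strict convexity. This proves his theorem in full. With $\lambda$, $\eta$ and $\rho$ fixed, the same argument allows any strictly convex norm, any mixture of the two kinds of free step, and any schedule with infinitely many controlling bisections.
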